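# Uniformly Exact Reformulations and the Complexity of the Extended Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reformulations of the extended linear complementarity problem (XLCP) that minimize a smooth complementarity function plus a penalty for the linear constraints. We call such a reformulation $\gamma$-exact if, for every right-hand side, its Karush-Kuhn-Tucker residual is at least $\gamma$ times the radial derivative of the complementarity function. We prove that one deterministic algorithm solves every feasible rational XLCP with a $\gamma$-exact reformulation, in time polynomial in the input length and $1/\gamma$. The complementarity function is not given to the algorithm and need not be separable or computable. It must grow along rays, and it must not increase when a pair of variables is made complementary. For the classical linear complementarity problem, the algorithm is polynomial whenever the optimized handicap is polynomially bounded, and $1/\gamma$ can be exponentially smaller than that handicap. We also exhibit P-matrices for which every such reformulation has exponentially small $\gamma$.

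**Keywords:** complementarity problems, optimization reformulations, polynomial algorithms, handicap, minimax principle

## 1. Introduction

Let $M$ and $N$ be $m\times n$ matrices and let $\mathcal P=\{u\in\Re^m\mid Gu\ge g\}$, where $g\in\Re^k$. The extended linear complementarity problem (XLCP) of Mangasarian and Pang [9] asks for $x,y\in\Re^n$ with

$$Mx-Ny\in\mathcal P,\quad x\ge0,\quad y\ge0,\quad \langle x,y\rangle=0. \tag{1}$$

We write $z=(x,y)$ and call $z^i=(x_i,y_i)$ the $i$th *pair* of $z$. With $A=[\,GM,\ -GN\,]$, the problem is to find a common point of

$$F=\{z\ge0\mid Az\ge g\}\qquad\text{and}\qquad Z=\{z\ge0\mid\langle x,y\rangle=0\}.$$

The problem is *feasible* if $F\neq\emptyset$.

The bilinear program (BLP) minimizes $\langle x,y\rangle$ over $F$. Its Karush-Kuhn-Tucker (KKT) points solve (1) when $MN^\top$ is copositive on the cone $(0^+\mathcal P)^*=\{G^\top\lambda\mid\lambda\ge0\}$ [9], and more generally under Gowda's X-row-sufficiency [6]. Solodov [11] considered the simpler problem

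$$\text{minimize}\quad f_g(z):=\tfrac12\|(g-Az)_+\|^2+\psi(z)\qquad\text{subject to}\quad z\ge0, \tag{2}$$

and identified properties of $\psi$ that give the same conclusion under copositivity.

These results show that a descent method cannot stop at a wrong point. They do not say how long it takes, or which $\psi$ suits a given problem. We show that a quantitative form of their conclusion, for any one $\psi$ in a broad class, implies polynomial solvability even if that $\psi$ is unknown.

Call $\psi$ *admissible* if it is continuously differentiable on an open set containing $\Re^{2n}_+$ and has the following properties on $\Re^{2n}_+$.

I. $\psi(z)\ge0$, with equality exactly when $z\in Z$.

II. $\langle z,\nabla\psi(z)\rangle\ge c_0\psi(z)$ for some constant $c_0>0$.

III. Replacing one pair of $z$ by any nonnegative complementary pair does not increase $\psi$.

Property II relaxes the Euler identity used in [11]. Property III holds for every nondecreasing function of $\varphi_1(z^1),\dots,\varphi_n(z^n)$, where each $\varphi_i\ge0$ vanishes on the axes. All six functions studied in [11] are admissible.

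A point $z\ge0$ is a KKT point of (2) if $\nabla f_g(z)\ge0$ and the residual $\langle z,\nabla f_g(z)\rangle$ is zero. For $0<\gamma\le1$, we say that $\psi$ is *$\gamma$-exact for $A$* if, for every $g\in\Re^k$ and $z\ge0$,

$$\nabla f_g(z)\ge0\quad\Longrightarrow\quad\langle z,\nabla f_g(z)\rangle\ge\gamma\langle z,\nabla\psi(z)\rangle .$$

Thus a small residual forces $\psi$ to be small. As $g$ varies, $A^\top(g-Az)_+$ ranges over the cone

$$K=\{A^\top\lambda\mid\lambda\ge0\}=\{(M^\top u,-N^\top u)\mid u\in(0^+\mathcal P)^*\}.$$

Hence $\gamma$-exactness is equivalent to

$$v\in K,\quad z\ge0,\quad v\le\nabla\psi(z)\quad\Longrightarrow\quad\langle v,z\rangle\le(1-\gamma)\langle z,\nabla\psi(z)\rangle. \tag{3}$$

For example, copositivity says that $\langle a,b\rangle\le0$ for all $v=(a,b)\in K$. If $v\le(y,x)$, then $\langle y-a,x-b\rangle\ge0$ gives $\langle v,z\rangle\le\langle x,y\rangle$. The bilinear function is therefore $\frac12$-exact.

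**THEOREM 1** *There is a deterministic algorithm with the following property. Its input is a feasible XLCP with rational data of encoding length $L$. If some admissible function is $\gamma$-exact for $A$, the algorithm returns an exact solution in time polynomial in $L$ and $1/\gamma$. Neither the function nor $\gamma$ is part of the input.*

Potential reduction with the bilinear function was analyzed by Ye and Pardalos [15] for the classical problem, and by Ye [14] for a problem essentially equivalent to (1). The closest recent work concerns the classical problem $y=Qx+q$ with a sufficient matrix $Q$. Kojima, Megiddo, Noma and Yoshise [7] solve it in time polynomial in $L$ and the handicap of $Q$. Ma, Végh and Vladu [8] reduce the dependence on the handicap to its square root. E.-Nagy and Végh [4] replace the handicap by its infimum $\hat\kappa^*(Q)$ over positive row scalings.

In effect, the algorithm of [4] competes with the best function of the form $\sum_i\omega_ix_iy_i$. We borrow its idea of correcting weights whenever a local method fails. Theorem 1 competes with all admissible functions, including nonseparable ones. It also allows general polyhedral constraints, under which the solution set may be nonconvex and the equations $x_iy_i=\text{const}$ need not define a path.

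Section 2 uses a minimax argument to deduce from (3) a separable condition on $K$. Section 3 gives an algorithm under that condition. Section 4 treats special cases and limitations.

For complexity statements we scale the rows so that $A$ and $g$ are integral, which leaves $K$ unchanged. The vector of ones is $e$, and $v_-=(-v)_+$. Indices $i,j$ refer to pairs and $l$ to single coordinates. Standard facts about polyhedra and linear programming can be found in [10].

## 2. Exactness and Domination

A pair $v^i=(a_i,b_i)$ is *positive* if $a_i,b_i>0$, and *mixed* if $a_ib_i<0$. By a *gauge* we mean a function $h:(0,\infty)^2\to(0,\infty)$ that is nondecreasing in each argument and positively homogeneous of degree one.

For $\chi\ge1$, we call $A$ *$\chi$-dominated* if there are gauges $h_1,\dots,h_n$ with the following property. Whenever $v\in K$ has a positive pair $v^j$, it also has a mixed pair $v^i$ such that

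$$h_j(v^j)\le\chi\,h_i(|v^i|). \tag{4}$$

**THEOREM 2** *If some admissible function is $\gamma$-exact for $A$, then $A$ is $(24n/\gamma)$-dominated.*

We first make the function homogeneous. For nonnegative $z\notin Z$, Property II shows that $\psi(\tau z)$ increases from $0$ to $\infty$, with positive derivative in $\tau>0$. Define $\Psi(z)$ by $\psi(z/\Psi(z))=1$, and put $\Psi=0$ on $Z$.

For $t>0$, the numbers $\Psi(z)-t$ and $\psi(z/t)-1$ have the same sign. Hence $\Psi$ is continuous, homogeneous of degree one, and has Properties I and III. By the implicit function theorem it is continuously differentiable off $Z$, with

$$\nabla\Psi(z)=\frac{\nabla\psi(\hat z)}{\langle\hat z,\nabla\psi(\hat z)\rangle},\qquad\hat z=\frac{z}{\Psi(z)}.$$

Since $K$ is a cone, (3) gives, for nonnegative $z\notin Z$,

$$v\in K,\quad v\le\nabla\Psi(z)\quad\Longrightarrow\quad\langle v,z\rangle\le(1-\gamma)\Psi(z). \tag{5}$$

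Let $\Psi_i(\zeta)$ be the value of $\Psi$ when pair $i$ equals $\zeta$ and all other pairs vanish. By Property III, $\Psi_i(z^i)\le\Psi(z)$, with equality if the other pairs are complementary. Define

$$h_i(\omega)=\min\{\langle\omega,\zeta\rangle\mid\zeta\ge0,\ \Psi_i(\zeta)=1\},\qquad\omega\in(0,\infty)^2 .$$

The minimum is attained in the open quadrant, and $h_i$ is a gauge.

Now fix $v\in K$ with a positive pair $v^j$. By Property III, $\Psi$ is constant as one pair moves along the axes. Its two partial derivatives in pair $i$ therefore vanish when $z^i=0$ and $z\notin Z$. We may thus fix $z^i=0$ whenever $v^i\le0$ and delete these pairs. Implication (5) remains valid for all nonnegative multiples of the shortened vector $v$. We still write $n$ for the number of pairs. Every negative coordinate of $v$ now belongs to a mixed pair.

A *filling* is a continuous map $\eta:[-1,1]^n\to\Re^{2n}_+\setminus\{0\}$ such that $\eta(u)$ has the same support as $(u_+,u_-)$ whenever $u$ is on the boundary of the cube. For $w>0$, put

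$$E(w)=\sup\{\theta\mid\text{some filling satisfies }\langle w,z\rangle\ge\theta\Psi(z)\text{ on its whole image}\}.$$

This function is nondecreasing in $w$. Its reciprocal is a minimax level of mountain pass type [1].

**LEMMA 1** *For $w>0$ we have $h_j(w^j)\le E(w)<\infty$. If $w,w'>0$ differ only in the pairs $i\in I$, then*

$$E(w')\le E(w)+2\sum_{i\in I}h_i(w'^{\,i}).$$

**Proof:** Add $1-\|u\|_\infty$ to both entries of pair $j$ of $(u_+,u_-)$. This defines a filling on which

$$\langle w,z\rangle\ge h_j(w^j)\Psi_j(z^j)=h_j(w^j)\Psi(z),$$

proving the lower bound.

For any filling $\eta=(x,y)$ we have $\langle u,x(u)-y(u)\rangle>0$ on the boundary. By Brouwer's theorem, the image contains a nonzero point with $x=y$. The ratio $\langle w,z\rangle/\Psi(z)$ is bounded on such points, by homogeneity and compactness. Hence $E(w)<\infty$.

For $i\in I$, take a narrow sector around a minimizer defining $h_i(w'^{\,i})$, on which

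$$\langle w'^{\,i},\zeta\rangle\le2h_i(w'^{\,i})\Psi_i(\zeta).$$

Choose a continuous function $s(\zeta)\in[-1,1]$ of the direction of $\zeta$. Let it equal $1$ on the side of the sector containing the $x_i$-axis and $-1$ on the other side. Writing $w^i=(\omega_1,\omega_2)$, define a map $T$ that replaces each pair $\zeta=z^i$, $i\in I$, by

$$\langle w'^{\,i},\zeta\rangle\,\bigl(s(\zeta)_+/\omega_1,\ s(\zeta)_-/\omega_2\bigr).$$

Zero pairs remain zero. The map $T$ is continuous and preserves the support of each point of $Z$. With $\varepsilon=2\sum_{i\in I}h_i(w'^{\,i})$, it satisfies

$$\Psi(Tz)\le\Psi(z),\qquad\langle w,Tz\rangle\ge\langle w',z\rangle-\varepsilon\Psi(z).$$

If $E(w')\le\varepsilon$ there is nothing to prove. Otherwise take $\varepsilon<\theta<E(w')$ and a filling $\eta$ on which $\langle w',z\rangle\ge\theta\Psi(z)$. On its image,

$$\langle w,Tz\rangle\ge(1-\varepsilon/\theta)\langle w',z\rangle\ge(\theta-\varepsilon)\Psi(Tz).$$

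The middle term is positive, so $T\eta$ is a filling. Thus $E(w)\ge\theta-\varepsilon$. ∎

The next proof differentiates a minimax level with respect to a parameter, an idea due to Struwe [12].

**LEMMA 2** *If $\sigma\ge0$ and $v+\sigma>0$, then $E(v+2\sigma)\ge(1+\gamma/4)E(v+\sigma)$.*

**Proof:** Fix $t\in[1,2)$. Put $w=v+t\sigma$, $\nu=1/E(w)$ and $\Sigma=\{z\ge0\mid\langle w,z\rangle=1\}$.

Suppose that $z\notin Z$ is a KKT point for minimizing $\Psi$ on $\Sigma$. By Euler's identity, $\nabla\Psi(z)\ge\Psi(z)w\ge\Psi(z)v$. Then (5) gives $\langle v,z\rangle\le1-\gamma$, and so $\langle\sigma,z\rangle\ge\gamma/2$. Consequently the compact set

$$C=\{z\in\Sigma\mid\Psi(z)\ge\nu/2,\ \langle\sigma,z\rangle\le\gamma/3\}$$

is disjoint from the closed set formed by these KKT points and $Z\cap\Sigma$. Choose a continuous $\vartheta:\Sigma\to[0,1]$ that equals one on $C$ and whose support avoids that closed set.

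Let $d(z)=\Pi_\Sigma(z-\nabla\Psi(z))-z$, where $\Pi_\Sigma$ is the projection onto $\Sigma$. On the support of $\vartheta$ we have $\langle\nabla\Psi,d\rangle\le-\|d\|^2$, and $\|d\|$ is bounded away from zero. For small $\tau>0$, the map $Dz=z+\tau\vartheta(z)d(z)$ is therefore a continuous self-map of $\Sigma$ that fixes $Z\cap\Sigma$ and satisfies

$$\Psi(Dz)\le\Psi(z)-\varepsilon\vartheta(z),\qquad|\langle\sigma,Dz-z\rangle|\le\gamma/12,$$

for some $\varepsilon\in(0,\nu/2)$.

For $0<\varepsilon'\le\varepsilon/2$, take a filling, normalized to lie in $\Sigma$, on which $\Psi\le\nu+\varepsilon'$. Apply $D$ to it. Every point of the new filling satisfies $\Psi\le\nu-\varepsilon/2$ or $\langle\sigma,z\rangle\ge\gamma/4$. Letting $\varepsilon'\to0$, we obtain for $\delta>0$

$$\frac1{E(w+\delta\sigma)}\le\max\Bigl\{\nu-\frac\varepsilon2,\ \frac{\nu}{1+\delta\gamma/4}\Bigr\}.$$

For small $\delta$ the second term is the larger. Thus the nondecreasing function $t\mapsto E(v+t\sigma)$ has lower right derivative at least $\gamma E(v+\sigma)/4$ throughout $[1,2)$. The assertion follows. ∎

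**Proof of Theorem 2:** Let $e^0$ be the indicator vector of the zero coordinates of $v$. For $\beta>0$, put $w_\beta=|v|+\beta e^0$ and $\sigma=2v_-+\beta e^0$, so that $v+\sigma=w_\beta$. The vector $v+2\sigma$ differs from $w_{2\beta}$ only in the mixed pairs, where it is at most $3|v^i|$. Lemmas 1 and 2 give

$$(1+\gamma/4)E(w_\beta)\le E(w_{2\beta})+6\sum_{v^i\text{ mixed}}h_i(|v^i|).$$

As $\beta\downarrow0$, the values $E(w_\beta)$ decrease to a finite limit that is at least $h_j(v^j)$. Hence

$$0<h_j(v^j)\le\frac{24}{\gamma}\sum_{v^i\text{ mixed}}h_i(|v^i|).$$

The gauges do not depend on $v$, so (4) holds with $\chi=24n/\gamma$. ∎

## 3. The Algorithm

**THEOREM 3** *Given a feasible rational XLCP and an integer $\chi\ge1$, one can, in time polynomial in $L$ and $\chi$, either find a solution or conclude correctly that $A$ is not $\chi$-dominated. The gauges are not part of the input.*

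The algorithm minimizes a sum of rescaled Fischer-Burmeister terms plus a barrier. Each time it stalls, it learns an inequality between values of the unknown gauges.

We first arrange strict feasibility. Let the integer $\Delta\ge1$ bound the absolute values of the subdeterminants of $A$, and put

$$t_0=1+\Delta\|Ae-e\|_1,\qquad g'=t_0g+Ae-e.$$

Suppose that prescribing one zero in each pair is infeasible for $g$. Then there is an integral Farkas multiplier with $0\le\lambda\le\Delta e$ and $\langle g,\lambda\rangle\ge1$. Since $\langle g',\lambda\rangle>0$, the same prescription is infeasible for $g'$. Thus a solution for $g'$ yields one for $g$ by linear programming.

If $\bar z$ is a vertex of the original feasible set, then $z_{\rm init}=t_0\bar z+e$ satisfies $z_{\rm init}\ge e$ and $Az_{\rm init}-g'\ge e$. From now on we write $g$ for $g'$.

Choose an integer $H\ge2$ of polynomial length that bounds the entries of $z_{\rm init}$ and the absolute values of all subdeterminants of $[A,g]$. Cramer's rule gives two facts.

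- Every nonzero coordinate of a vertex of $F$ lies in $[1/H,H]$.
- If $Ad\ge0$ and $I$ is a set of coordinates, there is a $d'$ with $Ad'\ge0$, $d'_I=d_I$ and $\|d'\|_\infty\le H\|d_I\|_1$. It is obtained from a basic solution in the remaining coordinates.

Put $B=64n^3H$ and $W=8HB^{2n}$. Let $\Lambda$ be the least positive integer such that, with $J=2\Lambda+1$,

$$2^\Lambda\ge\max\{4nW,\ 2^{33}n^4J^7H\chi\}. \tag{6}$$

Then $J=O(n\log(nH)+\log\chi)$. Finally, put

$$\rho=2^{15}nJ^2\chi,\qquad\bar\Phi=9n^4J^6\rho^2 .$$

A *cell* is a triple $(i,\alpha,\beta)$ of integers with $1\le i\le n$ and $|\alpha|,|\beta|\le\Lambda$. A set $S$ of cells is a *lower set* if it is closed under decreasing $\alpha$ and $\beta$ within this range. Let $\phi(s,t)=s+t-\sqrt{s^2+t^2}$ be the Fischer-Burmeister function [5]. For a lower set $S$ and $z>0$, define

$$\psi_S(z)=\frac12\sum_{(i,\alpha,\beta)\in S}\phi(2^\alpha x_i,2^\beta y_i)^2,\qquad
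\Phi_S(z)=\psi_S(z)+\sum_{l=1}^{2n}\Bigl(\frac{z_l}W-\ln\frac{z_l}W\Bigr).$$

Note that $\Phi_S\ge\psi_S+2n$. We also use

$$r_i=\max_{(i,\alpha,\beta)\in S}\min\{2^\alpha x_i,2^\beta y_i\},\qquad r=\max_ir_i,$$

where an empty maximum is zero, and the scaled derivatives

$$U_l=z_l\,\partial_l\psi_S(z)\ge0,\qquad u_l=z_l\,\partial_l\Phi_S(z)=U_l+z_l/W-1\ge-1.$$

For either coordinate $l$ of pair $i$,

$$U_l\le J^2r_i^2,\qquad\text{and}\qquad U_l\ge r_i^2/100\quad\text{if }r_i\ge1\text{ and }z\le2^\Lambda e. \tag{7}$$

The upper bound follows from Euler's identity and $0<\phi(s,t)\le\min\{s,t\}$. For the lower bound, $S$ contains the cell whose two arguments $s,t$ lie in $(r_i/2,r_i]$. There $\phi\ge0.29\,r_i$, while both $s\phi_s$ and $t\phi_t$ are at least $(1-2/\sqrt5)r_i/2>0.05\,r_i$.

Call a positive $z\in F$ *nearly stationary* if

$$\langle\nabla\Phi_S(z),d\rangle\ge-1/4\qquad\text{whenever }|d|\le z\text{ and }A(z+d)\ge g. \tag{8}$$

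**LEMMA 3** *Let $z>0$, $Az>g$ and $\Phi_S(z)\le\bar\Phi$. One linear program either confirms (8), or gives a point with the same properties at which $\Phi_S$ is smaller by at least $2^{-10}/\bar\Phi$.*

**Proof:** Round the entries of $z$ and $Az-g$ down to powers of two, obtaining $\tilde z$ and $\tilde s$. Compute an integer multiple $\xi_l$ of $1/(256n\tilde z_l)$ within $1/(128n\tilde z_l)$ of $\partial_l\Phi_S(z)$. Then $|\langle\xi-\nabla\Phi_S(z),d\rangle|\le1/32$ for $|d|\le z$. Solve

$$\min\{\langle\xi,d\rangle\mid|d|\le\tilde z,\ Ad\ge-\tilde s\}.$$

Half of any direction in (8) is feasible here. So (8) holds if the optimal value is at least $-3/32$. Otherwise an optimal vertex $d$ satisfies $\langle\nabla\Phi_S(z),d\rangle\le-1/16$.

Along $z+\tau d$, $0\le\tau\le1/2$, each term $\phi$ is positive and concave. Its initial slope is bounded in absolute value by its initial value. Together with $-\ln(1+t)\le-t+t^2$ for $|t|\le1/2$, this gives

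$$\Phi_S(z+\tau d)\le\Phi_S(z)+\tau\langle\nabla\Phi_S(z),d\rangle+\tau^2(\psi_S(z)+2n).$$

Take $\tau=1/(32\bar\Phi)$. The decrease is as claimed, and every coordinate and slack keeps at least half its value. ∎

**LEMMA 4** *Let $z$ be nearly stationary.*

*(a) If $z_l\ge2H$, then $U_l+z_l/W\le4n$. In particular, $z\le4nWe\le2^\Lambda e$.*

*(b) There is a $v\in K$ such that each $l$ satisfies either $v_l=0$ and $z_l\ge2H$, or*

$$U_l-3/2\le z_lv_l\le U_l-1/4. \tag{9}$$

*(c) If $r_j=r\ge\rho$, then $1/(1600nJ^2H)\le x_j,y_j<2H$.*

**Proof:** Write $z=z'+z''$, where $z'$ is a convex combination of vertices of $F$ and $z''\ge0$.

(a) If $z_l\ge2H$, then $z''_l/z_l\ge1/2$. Apply (8) to $d=-z''$ and use $u\ge-e$. If $u_l>0$, we obtain $u_l/2\le1/4+(2n-1)$. In either case $u_l+1\le4n$.

(b) One of the $2n+1$ intervals $[2HB^p,2HB^{p+1})$, $0\le p\le2n$, contains no coordinate of $z$. Call it $[T,BT)$ and let $I=\{l\mid z_l<T\}$. For $l\in I$ we have $z_l/W\le1/4$. For $l\notin I$ we have $z_l\ge BT$, and $|u_l|\le4n$ by (a).

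Let $Ad\ge0$ and $|d_I|\le z_I$. Without changing $d_I$, we may assume $\|d\|_\infty\le2nHT$. Then (8) applies to $d$, and

$$\sum_{l\notin I}|u_ld_l|/z_l\le16n^3H/B=1/4.$$

It follows that

$$\min\Bigl\{\sum_{l\in I}u_ld_l/z_l\ \Bigm|\ Ad\ge0,\ |d_I|\le z_I\Bigr\}\ge-1/2.$$

By linear programming duality, some $v\in K$ vanishes outside $I$ and satisfies $\sum_{l\in I}|u_l-z_lv_l|\le1/2$. This gives (9) on $I$.

(c) Let $l$ belong to pair $j$. By (7), $U_l\ge r^2/100>4n$, so (a) gives $z_l<2H$.

For the lower bound we may assume $z_l\le1/(2H)$. The vertices in $z'$ with nonzero $l$th coordinate have total weight $\theta\le Hz_l\le1/2$. Discard them and renormalize. This gives $\hat z\in F$ with $\hat z_l=0$ and $\hat z\le(1+2\theta)z$.

All entries of $u$ lie in $[-1,2J^2r^2]$. Applying (8) to $\hat z-z$ yields

$$r^2/100\le u_l+1\le2n+1/4+8n\theta J^2r^2.$$

Since $2n+1/4\le r^2/200$, we conclude that $Hz_l\ge\theta\ge1/(1600nJ^2)$. ∎

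**LEMMA 5** *Suppose that (4) holds, that $z$ is nearly stationary, and that $r_j=r\ge\rho$. Let $\alpha',\beta'$ be the least integers with $2^{\alpha'}x_j>r$ and $2^{\beta'}y_j>r$. Then some $(i,\alpha,\beta)\in S$ satisfies*

$$h_j(2^{\alpha'},2^{\beta'})\le h_i(2^\alpha,2^\beta).$$

**Proof:** Take $v$ from Lemma 4. By part (c), both coordinates of pair $j$ satisfy (9), so $z_lv_l\ge r^2/200$ there. Hence

$$v^j\ge(r/400)\,(2^{\alpha'},2^{\beta'}).$$

Let $v^i$ be the mixed pair supplied by (4). Both of its coordinates satisfy (9). The negative one has $U_l<3/2$, so $r_i\le13$ by (7). The positive one has $U_l>1/4$, so $J^2r_i^2>1/4$. For both coordinates, therefore,

$$|z_lv_l|\le\max\{3/2,J^2r_i^2\}\le6J^2r_i^2\le78J^2r_i.$$

If $(i,\alpha,\beta)\in S$ attains $r_i$, then $|v^i|\le78J^2(2^\alpha,2^\beta)$. The assertion follows from (4), because $r\ge\rho\ge400\cdot78\,J^2\chi$. ∎

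The algorithm keeps an integer label $\pi(c)$ for each cell $c$, and an integer level $\mu$. Its current set is $S=\{c\mid\pi(c)\le\mu\}$. Labels move in one direction only, as in value iteration for energy games [2].

**Algorithm.** Start with $z=z_{\rm init}$, $\mu=nJ-1$ and

$$\pi(i,\alpha,\beta)=nJ+\Lambda+\max\{\alpha,\beta\},$$

so that $S=\emptyset$. In each round, apply Lemma 3 until it confirms (8). Then perform one of the following steps.

1. *(Stop.)* If $r<\rho$ and $S$ contains all cells, select a smallest coordinate of each pair of $z$. Return a vertex of $F$ that minimizes the sum of the selected coordinates.
2. *(Advance.)* If $r<\rho$ and $S$ does not contain all cells, increase $\mu$ by one.
3. *(Correct.)* If $r\ge\rho$, take $j,\alpha',\beta'$ as in Lemma 5. Replace each label of pair $j$ by
$$\min\bigl\{\pi(j,\alpha,\beta),\ \mu+\max\{\alpha-\alpha',\beta-\beta'\}\bigr\},$$
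and then decrease $\mu$ by one.

**Proof of Theorem 3:** Suppose that $A$ is $\chi$-dominated. The labels are always nondecreasing in $\alpha$ and $\beta$, and they increase by one when both exponents increase by one. In particular, $S$ is always a lower set.

For fixed $i$, the numbers $\lceil\log_2h_i(2^\alpha,2^\beta)\rceil$ fill an interval of $J$ consecutive integers. Let $\pi^*(i,\alpha,\beta)\in\{1,\dots,nJ\}$ be the rank of this number in the union of the $n$ intervals. Ranking preserves order and acts as a translation on each interval. Hence any two cells of pair $j$ satisfy

$$\pi^*(j,\alpha,\beta)\le\pi^*(j,\alpha',\beta')+\max\{\alpha-\alpha',\beta-\beta'\}. \tag{10}$$

We prove by induction over the rounds that $\pi\ge\pi^*$, and that every correction lowers a label without increasing $\Phi_S(z)$. Initially $\pi\ge nJ\ge\pi^*$.

Assume these statements for the preceding rounds. There are $nJ^2$ positive labels, each initially below $2nJ$, so there have been at most $2n^2J^3$ corrections. An advance requires $\mu<nJ+2\Lambda$. The number of advances is therefore at most $2n^2J^3+J\le3n^2J^3$.

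A cell added by an advance either has an exponent equal to $-\Lambda$, or has its diagonal predecessor in the old set $S$. The smaller of its two arguments is at most $1$ in the first case and at most $2\rho$ in the second. Thus an advance increases $\Phi_S(z)$ by at most $2nJ^2\rho^2$. The initial value is at most $2nJ$. The initial value and all increases together are at most

$$2nJ+6n^3J^5\rho^2\le\bar\Phi. \tag{11}$$

In particular, Lemma 3 applies in the current round.

Suppose that this round ends with a correction. By (7), $r^2/100\le2\psi_S(z)\le2\bar\Phi$, so $r\le45n^2J^3\rho$. Lemma 4(c) and (6) give

$$2^{-\Lambda}\le2^{\alpha'},\,2^{\beta'}\le3200\,nJ^2Hr\le2^\Lambda.$$

Thus $c'=(j,\alpha',\beta')$ is a cell. Both of its arguments exceed $r$, so $c'\notin S$ and the correction lowers its label. By Lemma 5, some $c\in S$ satisfies

$$\pi^*(c')\le\pi^*(c)\le\pi(c)\le\mu.$$

Together with (10), this shows that the new labels are still at least $\pi^*$.

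A cell in the new set $S$ either was in the old set, or belongs to pair $j$ and has $\alpha<\alpha'$ and $\beta<\beta'$. In the latter case it lies below the cell attaining $r_j$, and again it was in the old set. So $\Phi_S(z)$ does not increase. This completes the induction.

By (11) and Lemma 3, there are at most $2^{10}\bar\Phi^2$ descent steps in all, and the algorithm stops. At that time $\min\{x_i,y_i\}<\rho2^{-\Lambda}$ for every $i$. The selected coordinates have sum below $n\rho2^{-\Lambda}<1/H$. They therefore all vanish at the returned vertex, which solves the XLCP.

It remains to bound the sizes of the numbers. After $p$ steps, all coordinates and slacks are at least $2^{-p}$, and $z\le2^pHe$. The rounded data in Lemma 3 thus have polynomial length, regardless of the length of $z$. So does each step, and hence so does their sum. Computing $\xi$ requires square roots to polynomially many bits only.

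For arbitrary $A$, interrupt the run if it exceeds the time bound just proved, and check any output. A run that produces no solution shows that $A$ is not $\chi$-dominated. ∎

**Proof of Theorem 1:** Apply Theorem 3 with $\chi=1,2,4,\dots$. By Theorem 2, a solution is found with $\chi\le48n/\gamma$. ∎

## 4. Special Cases and Limitations

For the classical problem $y=Qx+q$ we have $K=\{(-Q^\top u,u)\mid u\in\Re^n\}$. A matrix $R$ is in $P_*(\kappa)$ if, for every $u$, the negative terms of $\sum_iu_i(Ru)_i$ have total magnitude at most $1+4\kappa$ times that of the positive terms. The optimized handicap $\hat\kappa^*(Q)$ is the infimum of the $\kappa\ge0$ for which $DQ\in P_*(\kappa)$ for some positive diagonal $D$.

The class $P_*(\kappa)$ is closed under transposition ([13], see also [8, Theorem 2.6]). Hence $DQ\in P_*(\kappa)$ implies

$$\sum_{a_ib_i>0}\frac{a_ib_i}{D_{ii}}\le(1+4\kappa)\sum_{a_ib_i<0}\frac{|a_ib_i|}{D_{ii}}\qquad\text{for all }(a,b)\in K. \tag{12}$$

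**COROLLARY 1** *The algorithm of Theorem 1 solves a feasible rational XLCP in the following times.*

*(i) Polynomial in $L$, uniformly in $p$, if for some real $p\ge1$*

$$\|(M-N)^\top u\|_p\le\|(M+N)^\top u\|_p\qquad\text{for all }u\in(0^+\mathcal P)^*.$$

*(ii) Polynomial in $L$ and $\Delta\ge1$, if $A$ is integral with subdeterminants of magnitude at most $\Delta$ and, for every $g$, all KKT points of the BLP solve the XLCP.*

*(iii) Polynomial in $L$ and $\hat\kappa^*(Q)$, for the classical problem.*

For $p=2$, condition (i) is copositivity. Part (iii) recovers the algorithmic bound of [4] for feasible problems, with a worse polynomial.

**Proof:** (i) The function $h(s,t)=((s+t)^p-|s-t|^p)^{1/p}$ is a gauge. The assumption says that

$$\sum_{a_ib_i>0}h(|v^i|)^p\le\sum_{a_ib_i<0}h(|v^i|)^p$$

on $K$. Thus $A$ is $n$-dominated.

(ii) Every $(a,b)\in K$ with a positive pair has a mixed pair. Otherwise $z=(b_+,a_+)$ would be a noncomplementary KKT point of the BLP with $g=Az$.

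Let $v=A^\top\lambda$, $\lambda\ge0$, have a positive pair $v^j$. Consider the cone of multipliers $\lambda'\ge0$ for which each entry of $A^\top\lambda'$ is zero or has the sign of the corresponding entry of $v$. Decomposing $\lambda$ into extreme rays of this cone gives $v=\sum_p\theta_pv^{(p)}$ with $\theta_p\ge0$. By Cramer's rule, the rays can be scaled so that the nonzero entries of each $v^{(p)}$ have magnitude in $[1,\Delta]$.

In each mixed pair of $v$, mark a coordinate of least magnitude, and let $\varepsilon$ be the sum of these magnitudes. The terms that are nonzero in a marked coordinate have total weight at most $\varepsilon$. The sum of the other terms lies in $K$ and has no mixed pair, hence no positive pair. Therefore $\min\{a_j,b_j\}\le\Delta\varepsilon$. This is (4) with $h_i(s,t)=\min\{s,t\}$ and $\chi=n\Delta$.

(iii) By (12), take $h_i(s,t)=\sqrt{st/D_{ii}}$ and $\chi=\sqrt{n(1+4\kappa)}$. ∎

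The next result separates our parameters from the optimized handicap.

**PROPOSITION 1** *For each rational $0<\varepsilon\le1$ there is a $4\times4$ P-matrix $Q_\varepsilon=Q_0+\varepsilon I$, with $Q_0$ a fixed integral matrix, such that $1+4\hat\kappa^*(Q_\varepsilon)\ge1/(12\varepsilon)$. Its constraint matrix is $3$-dominated, and $\psi=\sum_ix_i^py_i$ with $p=\lceil\log_2(6/\varepsilon)\rceil$ is $1/(96(p+1))$-exact.*

**Proof:** With $s=u_1-u_2$ and $t=u_3-u_4$, define

$$Q_0^\top u=(2s+t,\ -2s+t,\ 2t+s,\ -2t+s).$$

Let $(a,b)=(-Q_\varepsilon^\top u,u)$ and $\theta=\max\{|s|,|t|\}$. Every positive pair satisfies $a_j+\varepsilon b_j\le3\theta$.

If $\theta>0$, there is a mixed pair with $|a_i|\ge\theta$ and $|b_i|\ge\theta/2$. By symmetry it suffices to check $s=\theta$. Then $u_1\ge\theta/2$ or $u_2\le-\theta/2$, and the corresponding pair works. This proves (4) with $h_i(|v^i|)=|a_i|$ and $\chi=3$.

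If $\theta=0$, then $Q_\varepsilon^\top u=\varepsilon u$. So every $u\ne0$ has an index with $u_i(Q_\varepsilon^\top u)_i>0$, and $Q_\varepsilon$ is a P-matrix [3].

For $u=(-1,-1,2\varepsilon,0)$, the products $a_ib_i$ are $(\varepsilon,\varepsilon,-8\varepsilon^2-4\varepsilon^3,0)$. Then (12) gives $D_{33}/D_{11}\le12\varepsilon(1+4\kappa)$. By symmetry, $D_{11}/D_{33}$ satisfies the same bound. Hence $12\varepsilon(1+4\kappa)\ge1$.

Finally, let $z\ge0$ and $v=(a,b)\le\nabla\psi(z)$. Put $\varphi_i=x_i^py_i$, and let $R_i\ge0$ be the contribution of pair $i$ to $\langle\nabla\psi(z)-v,z\rangle$. Choose $j$ maximizing $\varphi_j$. As $\langle z,\nabla\psi(z)\rangle\le4(p+1)\varphi_j$, it suffices to find $i$ with $R_i\ge\varphi_j/24$.

We may assume $R_j<\varphi_j/2$. Then $a_jx_j>(p-\frac12)\varphi_j$ and $b_j>x_j^p/2$, so $v^j$ is positive and $a_jb_j^{1/p}\ge p\varphi_j/4$. The mixed pair found above satisfies

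$$a_jb_j^{1/p}\le3(6/\varepsilon)^{1/p}|a_i||b_i|^{1/p}\le6|a_i||b_i|^{1/p}.$$

If $a_i<0<b_i$, then $|a_i||b_i|^{1/p}\le|a_i|x_i\le R_i$. If $b_i<0<a_i$, then

$$|a_i||b_i|^{1/p}\le p\,\varphi_i^{1-1/p}(|b_i|y_i)^{1/p}\le pR_i.$$

In both cases $R_i\ge\varphi_j/24$. ∎

Theorem 2 also gives lower bounds that apply to all admissible functions at once.

**PROPOSITION 2** *For $t>0$, let $Q$ be the $3\times3$ P-matrix with $(Q^\top u)_i=u_i+tu_{i+1}$, indices taken modulo $3$. If its constraint matrix is $\chi$-dominated, then $\chi\ge t/2$. No admissible function is $\gamma$-exact for it with $\gamma>144/t$.*

**Proof:** The principal minors are $1$ and $1+t^3$. For $u=(t/2,-1,0)$, the pairs of $(-Q^\top u,u)$ are $(t/2,t/2)$, $(1,-1)$ and $(-t^2/2,0)$. Thus (4) gives $(t/2)h_1(1,1)\le\chi h_2(1,1)$. Multiplying the three cyclic versions of this inequality yields $\chi\ge t/2$. The last assertion follows from Theorem 2. ∎

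## 5. Concluding Remarks

The existence of one admissible reformulation that is $\gamma$-exact for all right-hand sides suffices to solve a feasible XLCP in time polynomial in $L$ and $1/\gamma$. Every such reformulation induces $n$ gauges of two variables, and the algorithm learns enough about them from the points where descent stalls.

The bound of $O(n^{12}J^{20}\chi^4)$ linear programs is far from practical, and we have not optimized it. We have not proved polynomial solvability of all X-row-sufficient problems, or of all P-matrix problems. Proposition 2 shows that no choice of admissible function can give that conclusion through Theorem 1.
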